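\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DR}{\text{D-Regret}_T}

\begin{document}

\title{The Minimax Regret of Tracking AoI Costs from Delivery Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ sources that share a channel over $T$ epochs of $M\ge N$ time-slots. Each source has an unknown monotone cost of Age of Information, and the costs drift with total variation $V$. The scheduler sees the current cost of a source only when that source delivers an update. Tripathi and Modiano proposed a heuristic for this problem and left its regret open.
We design an algorithm whose dynamic regret is $O\big((T^{2/5}+V^{3/8}T^{5/8})\log^2M\big)$ for any number of sources. This is below the usual bandit rate $V^{1/3}T^{2/3}$, even though the scheduler does not observe its own loss. We then show that these exponents are optimal. When $M/N$ is bounded and $N$ exceeds an absolute constant, our bounds give the minimax regret for all $N$, $T$ and $V$ up to logarithmic factors.
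Finally, we show that in large networks of this kind deterministic schedulers incur $\Omega(T^{1/2}+V^{1/3}T^{2/3})$, and that without monotonicity all schedulers incur $\Omega(T^{2/3}+V^{1/4}T^{3/4})$.
\end{abstract}

\keywords{Age of Information, scheduling, dynamic regret, randomized quadrature}

\maketitle

\section{Introduction}
A monitor that follows many sources over one channel must decide whose information is allowed to go stale. Staleness is commonly measured by Age of Information (AoI), the time since the freshest received update was generated \cite{kaul}. Many schedulers have been designed to minimize weighted sums of ages \cite{kadota} or general increasing functions of age \cite{tm19}. They take the cost functions as given.

Tripathi and Modiano \cite{tm21} introduced a model in which the costs are unknown and change from one epoch to the next. When the cost functions are revealed in full after each epoch, they show that re-optimizing for the last epoch has dynamic regret $O(1+V)$, apart from the error of the offline solver. Here $V$ is the total variation of the costs. They also consider a scheduler that sees only the current cost of the source being served. This is the feedback available in their mobility tracking application, and we call it \emph{delivery feedback}. For it they give a heuristic based on linear interpolation, without a regret bound.

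Delivery feedback differs from ordinary bandit feedback in two ways. First, the loss is hidden: a source that waits $x$ slots pays $f(1)+\dots+f(x)$ and reveals only $f(x)$. Second, the revealed value is an exact evaluation of a monotone function.

The closest earlier result addresses the first feature. Kolobov, Bubeck and Zimmert \cite{kbz} study a continuous-time cache with noisy observations of this type, and obtain static regret $O(T^{2/3})$ by probing at random ages. Restarting such an algorithm in the manner of \cite{bgz15} leads to the rate $V^{1/4}T^{3/4}$. When the loss itself is observed with noise, the optimal rate is $V^{1/3}T^{2/3}$ \cite{bgz19}. Low noise improves this for bandits with few arms \cite{whl,zhang}, but our problem has exponentially many schedules. Work on adversarial restless bandits \cite{xl} compares with a fixed policy, and recent work on AoI under a variation budget \cite{wang} concerns drifting channels with a known cost. We know of no dynamic regret bound for delivery feedback.

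This leads to our question: \textit{how well can drifting AoI costs be tracked from exact values seen only at deliveries?} For large networks with $M$ proportional to $N$, the answer is
\[
\tilde\Theta\big(T^{2/5}+V^{3/8}T^{5/8}\big).
\]
The exponents come from numerical integration. With $n$ evaluations, the integral of a fixed monotone function can be found to within order $1/n$ by deterministic methods \cite{kiefer}. Novak \cite{novak} showed that the optimal error is of order $n^{-3/2}$ for methods that are both randomized and adaptive; see also \cite{ggm}. We borrow from that work the idea of placing random samples where earlier samples show the function to be steep. We borrow the use of blocks, in both bounds, from \cite{bgz15,bgz19}. Monte Carlo integration of slowly changing functions, without the scheduling problem, is studied in \cite{gks}.

The main difficulty is that our integrand changes between evaluations, and $V$ controls this change only weakly. It limits the total costs of schedules, while individual cost values can jump at little or no expense. In addition, evaluations must be made by transmissions that compete for the channel.

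In Section~\ref{sec:model} we describe the model. In Section~\ref{sec:upper} we find monotone quantities that can be observed, that determine the best schedule, and whose drift is controlled by $V$. We use them to design our algorithm. In Section~\ref{sec:lower} we prove the lower bounds.

\section{Scheduling with Delivery Feedback}
\label{sec:model}
We use the multiple source model of \cite[Section 3.1]{tm21}, with costs scaled to $[0,1]$. Throughout, $M\ge N\ge4$. The letter $c$ denotes positive absolute constants, and $A\lesssim B$ means $A\le cB$.

\subsection{Epochs and Gaps}
There are $T$ epochs of $M$ slots, and all ages equal $1$ when an epoch starts. A \emph{schedule} $\pi$ gives each of the slots $1,\dots,M-1$ to one source or leaves it idle. In slot $M$ all sources transmit, which resets the system.

The transmission slots of a source cut $[0,M]$ into \emph{gaps}. During a gap of length $x$ its age runs through $1,\dots,x$. For a vector $f$ of real functions $f^{(1)},\dots,f^{(N)}$ on $\{1,\dots,M\}$, put $F^{(i)}(x)=\sum_{u\le x}f^{(i)}(u)$ and
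\[
C_f(\pi)=\frac1{NM}\sum_{i=1}^N\ \sum_{\text{gaps $x$ of $i$}}F^{(i)}(x),\qquad
\|f\|=\max_\pi|C_f(\pi)|.
\]
We call $f$ \emph{admissible} if each $f^{(i)}$ is nondecreasing, takes values in $[0,1]$, and has $f^{(i)}(M)=f^{(i)}(M-1)$. The last condition is our own convention. It affects only the reset slot of a source that was ignored for a whole epoch. Dropping it adds $O(T/M)$ to our upper bounds (Appendix~\ref{pf:upper}).

\subsubsection{Feedback Structure}
An adversary fixes admissible costs $f_1,\dots,f_T$ in advance. Before epoch $k$ the scheduler chooses $\pi_k$, possibly at random. It then observes $f_k^{(i)}(x)$ for each gap $x$ of each source $i$, and nothing else.

\subsubsection{Objective}
As in \cite{tm21}, the adversary has a known variation budget $V\in[0,T]$, measured on the costs of schedules:
\begin{equation}
\sum_{k=2}^T\|f_k-f_{k-1}\|\le V.\label{eq:budget}
\end{equation}
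We compare with the best schedule of each epoch:
\[
\DR=\sup_{f_1,\dots,f_T}\E\sum_{k=1}^T\Big(C_{f_k}(\pi_k)-\min_\pi C_{f_k}(\pi)\Big),
\]
where the supremum is over sequences that satisfy \eqref{eq:budget}.

An \emph{$\alpha$-oracle} maps each admissible $f$ to a schedule whose cost is within $\alpha$ of $\min_\pi C_f(\pi)$. Exhaustive search is a $0$-oracle. Under Assumption~1 of \cite{tm21} the Whittle index policy is an $\alpha$-oracle, but none of our results needs that assumption.

\section{Online Scheduling with Surveys}
\label{sec:upper}
Our algorithm follows one schedule for a block of epochs. Once per block it measures the costs, in a procedure that we call a \emph{survey}.

\subsection{Split Savings}
The budget \eqref{eq:budget} does not control the functions $F^{(i)}$. For example, the adversary pays nothing to add constants with sum zero to the costs of different sources. We measure instead how much a source saves when one of its gaps is split in two.

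A logarithmic number of gap lengths will suffice. Let $a$ be the smallest power of two with $a\ge M/3$. Let $1=z_0<z_1<\dots<z_J=M$ consist of the powers of two up to $a$, the numbers $M-2^r$ ($r\ge0$) that exceed $a$, and $M$. Then $2\le J\lesssim\log M$. We call $j\in\{1,\dots,J\}$ a \emph{lower level} if $z_j\le a$ and an \emph{upper level} otherwise. Define
\begin{align*}
d_j&=z_j-z_{j-1}, & b_j&=\max\{1,M-z_j\},\\
\kappa_j&=\lceil b_j/18\rceil, & \lambda_j&=\big(Nz_j\max\{z_j,N\}\big)^{-1/2}.
\end{align*}
At a lower level, $d_j=z_j/2<M/3<b_j$. At an upper level, $d_j\le b_j\le a$ and $z_j>M/3$. Hence at every level
\begin{equation}
d_j\le\min\{a,\,b_j,\,z_j/2\},\qquad d_j/b_j\le3z_j/M.\label{eq:levels}
\end{equation}

For integers $0\le u\le d_j$, the \emph{split saving} of source $i$ is
\[
\Phi_{ij}[f](u)=F^{(i)}(z_j)-F^{(i)}(u)-F^{(i)}(z_j-u).
\]
Its increments, for $1\le u\le d_j$, are
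\[
\psi_{ij}[f](u)=f^{(i)}(z_j+1-u)-f^{(i)}(u).
\]
If $f$ is admissible, $\psi_{ij}[f]$ is nonincreasing with values in $[0,1]$. For any array $\Phi=(\Phi_{ij})$ of functions on these domains, let
\[
\|\Phi\|_*=\sum_{j=1}^J\lambda_j\Big(\sum_{i=1}^N\|\Phi_{ij}\|_\infty^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:split}
Let $h$ be any vector of real functions on $\{1,\dots,M\}$.
\begin{enumerate}
\item[(a)] For all schedules $\pi,\pi'$, \ $C_h(\pi)-C_h(\pi')\lesssim\|\Phi[h]\|_*$.
\item[(b)] For every level $j$, \ $\lambda_j^2d_j\sum_i\|\Phi_{ij}[h]\|_\infty\lesssim\|h\|$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:split}.\end{proof}

By part (a), accurate split savings suffice for choosing a schedule. By part (b), the adversary must spend its budget to move them.

\subsection{Probes}
Put $w_j=\min\{z_j+1,M\}$. A \emph{probe} of source $i$ at $(j,u)$ lets it transmit at $s$, $s+u$ and $s+w_j$, and nowhere in between. The start $s$ is arbitrary, with $s=0$ denoting the preceding reset. The two gaps reveal $f^{(i)}(u)$ and $f^{(i)}(w_j-u)$, and hence $\psi_{ij}[f](u)$.

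\begin{lemma}\label{lem:probe}
Fix a schedule $\sigma$, a level $j$, a set $S$ of at most $\kappa_j$ sources, and $u_i\in\{1,\dots,d_j\}$ for $i\in S$. One can construct in polynomial time a schedule $\pi$ that probes each $i\in S$ at $(j,u_i)$ and satisfies
\[
C_f(\pi)\le C_f(\sigma)+4|S|/N\quad\text{for every admissible }f.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:probe}.\end{proof}

\subsection{Surveys}
Algorithm~\ref{alg:survey} estimates each $\Phi_{ij}$ from $O(n)$ probes on average. Its first half samples uniformly, and builds an approximation $g$ of $\psi_{ij}$ and a sampling density $q$. Its second half integrates $\psi_{ij}-g$ by importance sampling.

The pair $(g,q)$ is fitted as follows. The sample points, together with the endpoints $0$ and $d_j$, cut $(0,d_j]$ into cells. Assign the values $1$ and $0$ to these two endpoints. On a cell whose left and right ends have values $y$ and $y'$, set
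\begin{equation}
g(x)=y',\quad \beta(x)=|y-y'|,\quad q(x)=\frac1{2d_j}+\frac{\beta(x)}{2\int\beta}.\label{eq:fit}
\end{equation}
The values come from different epochs, so they need not be monotone.

\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{integer $n\ge1$, base schedule $\sigma$}
Set $R=Jn^2$ and $\theta_j=\min\{1/n,\kappa_j/N\}$\;
Set $g_{ij}=0$ and $q_{ij}=1/d_j$ on $(0,d_j]$\;
\For{$k=1,\dots,2R$}{
Draw a uniform level $j$, and a set $S$ of at most $\kappa_j$ sources containing each source with probability $\theta_j$\;
For each $i\in S$ draw $X\sim q_{ij}$, and add to $\sigma$ a probe of $i$ at $(j,\lceil X\rceil)$ for this epoch (Lemma~\ref{lem:probe})\;
Record $(X,y)$ for $(i,j)$, where $y$ is the probe's result\;
\If{$k=R$}{Refit $g_{ij},q_{ij}$ by \eqref{eq:fit} for all $i,j$ with $\theta_j=1/n$\;
Discard all records\;}
}
Return, summing over the records of $(i,j)$,
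\[
\hat\Phi_{ij}(u)=\int_0^ug_{ij}+\frac1{n^2\theta_j}\sum_{X\le u}\frac{y-g_{ij}(X)}{q_{ij}(X)}
\]
\caption{Sampled Survey}
\label{alg:survey}
\end{algorithm}

Each epoch uses fresh randomness. The set $S$ can be drawn by thinning a uniform set of $\min\{\kappa_j,N\}$ sources.

For small networks we also use an \emph{exhaustive survey}. It probes each source once at every $(j,u)$, and returns the partial sums of the results as $\hat\Phi_{ij}$. By \eqref{eq:levels} it needs $\sum_jd_j\lceil N/\kappa_j\rceil\le19JM$ epochs, and we pad it to exactly this length.

\begin{lemma}\label{lem:survey}
Let $\Delta$ be the variation of the costs within a survey. There is an average $\bar f$ of the cost vectors of its epochs such that:
\begin{enumerate}
\item[(a)] the sampled survey has
\[
\E\|\hat\Phi-\Phi[\bar f]\|_*\lesssim J\big(n^{-3/2}+\sqrt n\,\Delta\big),
\]
and its probes add at most $8Jn$ to the expected cost;
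\item[(b)] the exhaustive survey has $\|\hat\Phi-\Phi[\bar f]\|_*\lesssim JM^{3/2}\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:survey}.\end{proof}

\subsection{Follow the Surveyed Leader}
Lemma~\ref{lem:survey}(a) recovers Novak's rate, but it amplifies the drift by $\sqrt n$. To cancel this factor, Algorithm~\ref{alg:fsl} divides a block into $\sqrt n$ \emph{frames}, each as long as one survey, and runs the survey in a random frame.

\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{integer $m\ge1$, survey type, $\alpha$-oracle}
Choose any schedule $\sigma_1$\;
\For{blocks $\ell=1,2,\dots$, stopping after epoch $T$}{
Set $m_\ell=\min\{2^{\ell-1},m\}$, and $n=m_\ell^2$ if surveys are sampled\;
Let the block consist of $m_\ell$ frames\;
Run a survey with base $\sigma_\ell$ in one uniformly chosen frame, and play $\sigma_\ell$ in the others\;
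Find an admissible $\hat f$ minimizing $\|\Phi[\hat f]-\hat\Phi\|_*$\;
Let $\sigma_{\ell+1}$ be the oracle's schedule for $\hat f$\;
}
\caption{Follow the Surveyed Leader (FSL)}
\label{alg:fsl}
\end{algorithm}

\begin{theorem}\label{thm:upper}
FSL with sampled surveys and with parameter $m=\lceil\min\{T^{1/5},(T/V)^{1/8}\}\rceil$ satisfies
\[
\DR\le\alpha T+c\log^2M\,\big(T^{2/5}+V^{3/8}T^{5/8}\big).
\]
If $M^4V\le T$, then FSL with exhaustive surveys and with parameter $m=\lceil\min\{T,\sqrt{T/(MV)}\}\rceil$ satisfies
\[
\DR\le\alpha T+c\log^2(MT)\,\big(M+\sqrt{MVT}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:upper}.\end{proof}

Here $T/0=\infty$. To interpret the first bound, consider a block of $L$ epochs and ignore logarithms. Each epoch pays $n/L$ for probes, $n^{-3/2}$ for estimation error and $LV/T$ for drift. The three terms balance at $(V/T)^{3/8}$.

Finding $\hat f$ is a second-order cone program with $O(NM)$ variables, and accuracy $1/T$ suffices. Thus FSL runs in polynomial time apart from one oracle call per block.

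\section{Lower Bounds}
\label{sec:lower}
\subsection{A Network with Hidden Savings}
A lower bound needs a network in which every informative transmission is wasteful. This takes some care, because extra transmissions never hurt the source that makes them, and the reset forces short gaps in every epoch. We use a population of known sources to put a price on each slot.

Fix integers $n\ge1$ and $Y\le N/7$ with $n$ dividing $Y$, and fix $\eta\in(0,1/2]$. Sources $i>Y$ have cost $0$ up to age $Y$ and cost $1$ afterwards. Sources $i\le Y$ are \emph{hidden}. Divide the ages $(Y,2Y]$ into $n$ equal cells. Given $\omega_{ir}\in\{-1,0,1\}$, define
\begin{equation}
1-f^{(i)}(x)=\begin{cases}
1/2,&x\le Y,\\[2pt]
\dfrac14+\dfrac{2(n-r)+1+\eta\omega_{ir}}{8n},&x\text{ in cell }r,\\[6pt]
1/8,&2Y<x\le3Y,\\
0,&x>3Y.
\end{cases}\label{eq:hard}
\end{equation}
The middle part is a perturbed staircase, as in lower bounds for monotone quadrature \cite{novak}. The resulting vector $f^\omega$ is admissible. Put
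\[
\zeta=\frac{\eta Y}{8n^2},\qquad \xi_i=\zeta\sum_{r=1}^n\omega_{ir},\qquad
\tau=\Big\lfloor\frac{M-4Y}{3Y}\Big\rfloor\ge1.
\]

\begin{lemma}\label{lem:hard}
Suppose that under $\pi$, hidden source $i$ has $K_i$ gaps longer than $2Y$ and $Q_i$ gaps with length in $(Y,2Y]$. Then
\begin{multline*}
NM\Big(C_{f^\omega}(\pi)-\min_{\pi'}C_{f^\omega}(\pi')\Big)\\
\ge\sum_{i=1}^Y\Big(\tau\xi_i^+-(K_i-1)\xi_i+\frac Y{16}Q_i\Big).
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:hard}.\end{proof}

Thus source $i$ is worth serving when $\xi_i>0$. Only gaps in $(Y,2Y]$ carry information about $\xi_i$, and each of them is charged for.

\subsection{The Minimax Rate}
For $\gamma>1$ and $x\ge1$, define
\begin{align*}
n_\gamma(x)&=\min\big\{x,\ T^{1/\gamma},\ (T/V)^{1/(2\gamma-1)}\big\},\\
\rho_\gamma(x)&=n_\gamma(x)+\sqrt{n_\gamma(x)VT}.
\end{align*}
If $x$ attains the minimum, then $\rho_\gamma(x)=x+\sqrt{xVT}$. Otherwise $\rho_\gamma(x)$ is within a factor of two of
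\[
T^{1/\gamma}+V^{\frac{\gamma-1}{2\gamma-1}}\,T^{\frac\gamma{2\gamma-1}}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $N_0$ such that for all $M\ge N\ge N_0$, $T\ge1$ and $V\in[0,T]$,
\[
\DR\ge c\,\frac NM\,\rho_\gamma(N)
\]
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for every algorithm, with $\gamma=5/2$;
\item[(b)] for every deterministic algorithm, with $\gamma=2$;
\item[(c)] for every algorithm, with $\gamma=3/2$, if the costs are not required to be monotone.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

\begin{corollary}
If $N\ge N_0$ and $M/N$ is bounded, the minimax dynamic regret is $\rho_{5/2}(N)$ up to a factor $O(\log^2(MT))$. That is, it equals
\[
\begin{cases}
\tilde\Theta\big(N+\sqrt{NVT}\big),&N\le\min\{T^{2/5},(T/V)^{1/4}\},\\
\tilde\Theta\big(T^{2/5}+V^{3/8}T^{5/8}\big),&\text{otherwise.}
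\end{cases}
\]
\end{corollary}
\begin{proof}
Run FSL with a $0$-oracle, using exhaustive surveys if $n_{5/2}(M)=M$ and sampled surveys otherwise. By Theorem~\ref{thm:upper} its regret is at most $c\log^2(MT)\rho_{5/2}(M)$. Now use $\rho_{5/2}(M)\le(M/N)\rho_{5/2}(N)$ and Theorem~\ref{thm:lower}(a).
\end{proof}

Part (b) applies to the interpolating version of Follow the Dynamic Whittle Leader \cite{tm21}, even if the Whittle policy is replaced by an exact solver. In large networks with $V=1$ and $M/N$ bounded, every deterministic rule has regret $\Omega(T^{2/3})$, while FSL with an exact solver has $\tilde O(T^{5/8})$.

\section{Conclusion}
We have shown that drifting monotone AoI costs can be tracked from delivery feedback at the rate $T^{2/5}+V^{3/8}T^{5/8}$, and that no better exponents hold uniformly in the network size. Both randomization and monotonicity are needed to reach this rate.

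Our upper bound holds for all $M\ge N$, but we have not determined how much the regret falls when $M$ is much larger than $N$. Adapting to an unknown $V$, and handling adversaries that react to the schedule, also remain open.

\appendix
\section{Proof of Lemma \ref{lem:split}}
\label{pf:split}
\subsection{Split savings determine cost differences}
Fix a source $i$. Let $H$ be the partial sum function of $h^{(i)}$, and write $\Phi_j=\Phi_{ij}[h]$ and $E_j=\|\Phi_j\|_\infty$. Adding a constant to $h^{(i)}$ changes neither side of (a), so we may assume $H(a)=0$.

At a lower level, $H(z_j)/z_j-H(z_{j-1})/z_{j-1}=\Phi_j(d_j)/z_j$. Hence for each power of two $y\le a$,
\begin{equation}
|H(y)|\le\sum_{j:\ y<z_j\le a}\frac y{z_j}E_j.\label{eq:power}
\end{equation}
For any level $j$ and $z_{j-1}\le x\le z_j$, the definition of $\Phi_j$ gives
\begin{equation}
H(x)=H(z_j)-H(z_j-x)-\Phi_j(z_j-x).\label{eq:rec}
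\end{equation}

First let $x\le a$. If $x\ge2$, apply \eqref{eq:rec} with $z_{j-1}<x\le z_j$, and repeat with $z_j-x$ until the argument is $0$ or $1$. The first $z_j$ is less than $2x$. The level drops at each step, because $z_j-x<z_{j-1}$. So $|H(x)|$ is at most the sum of $|H(y)|$ over powers of two $y<2x$, plus the sum of $E_j$ over lower levels with $z_j<2x$. By \eqref{eq:power},
\begin{equation}
|H(x)|\le6\sum_{j\text{ lower}}\min\{1,x/z_j\}\,E_j.\label{eq:low}
\end{equation}

Next let $x>a$. By \eqref{eq:rec}, $H(z_l)=H(z_{l-1})+H(d_l)+\Phi_l(d_l)$. Summing this upward from $H(a)=0$ and applying \eqref{eq:rec} once more, we find $u\le a$ such that
\[
|H(x)|\le|H(u)|+\sum_{l\text{ upper}}\big(|H(d_l)|+2E_l\big).
\]
Since $d_l\le a$, we can apply \eqref{eq:low} to each $H$ on the right and use $\min\{1,t\}\le\sqrt t$. Also $\sum_{l\text{ upper}}\sqrt{d_l}\lesssim\sqrt M$, because $d_l\le b_l$ and the $b_l$ with $l<J$ are distinct powers of two. Thus the coefficient of every $E_j$ is $O(\sqrt{M/z_j})$. As $x>M/3$, in both cases we obtain
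\[
|H(x)|\lesssim\sum_{j=1}^J\min\Big\{\sqrt{x/z_j},\ x/z_j\Big\}E_j.
\]

Sum this over the $r_i$ gaps of source $i$, whose lengths total $M$. The coefficient of $E_j$ becomes at most $\mu_{ij}=\min\{\sqrt{r_iM/z_j},\,M/z_j\}$. Since $\sum_ir_i\le M+N\le2M$,
\[
\sum_i\mu_{ij}^2\le\min\{2M^2/z_j,\ NM^2/z_j^2\}\le2(NM\lambda_j)^2.
\]
Cauchy--Schwarz over $i$ gives $|C_h(\pi)|\lesssim\|\Phi[h]\|_*$ for the normalized $h$ and every $\pi$. This proves (a).

\subsection{Packing windows}
\label{pf:pack}
A \emph{window} of length $w$ has an owner $i$ and an offset $0<u<w$. Placing it at $s\in\{0,\dots,M-w\}$ \emph{marks} the slots $s$, $s+u$ and $s+w$.

Let $1\le b\le M-w+1$. Suppose there are at most $\lceil b/18\rceil$ windows, and each source owns at most $\lceil b/(6w)\rceil$. We claim that they can be placed so that all marks are distinct and windows with the same owner are disjoint.

Place them one at a time. An earlier window excludes at most $9$ starts through its marks. An earlier window of the same owner excludes at most $2w+1\le3w$ starts. Each kind of exclusion removes fewer than $b/2$ starts in total, so a start remains.

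\subsection{The budget controls split savings}
Fix $j$ and omit it from the notation. Choose $u_i\ge1$ to maximize $|\Phi_i[h](u_i)|$, and let $\mu=\min\{\kappa,\lceil b/(6z)\rceil\}$. Divide the sources into groups of size at most $\lfloor\kappa/\mu\rfloor$, so that $\Phi_i[h](u_i)$ has one sign within each group. At most $2N\mu/\kappa+2$ groups are needed.

For one group, pack $\mu$ windows of length $z$ and offset $u_i$ for each member $i$. Let $\pi$ give each owner the endpoints of its windows and idle elsewhere. Let $\pi'$ give it the middle marks as well. Then
\[
\mu\sum_{i\in\text{group}}\|\Phi_i[h]\|_\infty=NM|C_h(\pi)-C_h(\pi')|\le2NM\|h\|.
\]
Summing over groups,
\[
\sum_i\|\Phi_i[h]\|_\infty\le4NM\Big(\frac N\kappa+\frac1\mu\Big)\|h\|\lesssim\frac{NM\max\{N,z\}}b\|h\|.
\]
By \eqref{eq:levels}, $M/b\le3z/d$. This proves (b).

\section{Proof of Lemma \ref{lem:probe}}
\label{pf:probe}
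Since $M-w_j+1=b_j$, Appendix~\ref{pf:pack} places one window of length $w_j$ and offset $u_i$ for each $i\in S$. Delete from $\sigma$ the transmissions of sources in $S$. Then visit the marks in $\{1,\dots,M-1\}$ in increasing order. At each mark insert an idle slot, shifting the later entries right and discarding the entry pushed beyond slot $M-1$. Finally, give each marked slot to its owner. The result contains the required probes.

For a source outside $S$, an insertion lengthens one gap by one slot and then cuts the last slot from the epoch. This raises its unnormalized cost by at most $1$. There are at most $3|S|$ insertions. A source in $S$ has unnormalized cost at most $M$. Hence $C_f(\pi)-C_f(\sigma)\le3|S|/M+|S|/N\le4|S|/N$.

\section{Proof of Lemma \ref{lem:survey}}
\label{pf:survey}
In the sampled survey $\E|S|\le N/n$. By Lemma~\ref{lem:probe}, the probes add at most $2R\cdot4/n=8Jn$ to the expected cost.

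Let $\bar f$ be the average of $f_k$ over the second half of the survey. Then $\|f_k-\bar f\|\le\Delta$ for all $2R$ epochs. Fix $(i,j)$ and omit these indices. Write $\psi_k,\Phi_k$ for the functions of $f_k$, and $\bar\psi,\bar\Phi$ for those of $\bar f$. Extend each $\psi$ to $(0,d]$ by $\psi(x)=\psi(\lceil x\rceil)$, so that $\Phi(u)=\int_0^u\psi$. Put
\[
\delta=\frac1R\sum_{k=1}^{2R}\|\Phi_k-\bar\Phi\|_\infty.
\]
The function $\psi_k-\bar\psi$ has absolute value at most $1$ and total variation at most $2$. Summation by parts gives $\int(\psi_k-\bar\psi)^2\le3\|\Phi_k-\bar\Phi\|_\infty$, so
\begin{equation}
\frac1R\sum_{k=1}^{2R}\int(\psi_k-\bar\psi)^2\le3\delta.\label{eq:ltwo}
\end{equation}
The pair $(i,j)$ is probed independently in each epoch with probability $p=\theta/J$. We will show that
\begin{equation}
\E\|\hat\Phi-\bar\Phi\|_\infty^2\lesssim z^2/n^3+d\delta/n.\label{eq:pair}
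\end{equation}

\subsection{The second half is unbiased}
Condition on the first half, which fixes $g$ and $q$. For $k>R$, let $X_k\sim q$. Let $W_k=(\psi_k(X_k)-g(X_k))/(p\,q(X_k))$ if the pair is probed in epoch $k$, and $W_k=0$ otherwise. Then
\[
\hat\Phi(u)=\int_0^ug+\frac1R\sum_{k>R}W_k\mathbf 1\{X_k\le u\}.
\]
The summands are independent, and the mean is $\bar\Phi(u)$. Symmetrization with independent fair signs $s_k$ gives
\[
\E\|\hat\Phi-\bar\Phi\|_\infty^2\le\frac4{R^2}\E\max_u\Big(\sum_{k>R}s_kW_k\mathbf 1\{X_k\le u\}\Big)^2.
\]
Given the pairs $(X_k,W_k)$, sort the terms by $X_k$. The partial sums form a martingale. By Doob's $L^2$ inequality,
\begin{equation}
\E\|\hat\Phi-\bar\Phi\|_\infty^2\le\frac{16}{R^2}\sum_{k>R}\E W_k^2
=\frac{16}{n^2\theta R}\sum_{k>R}\int\frac{(\psi_k-g)^2}q.\label{eq:var}
\end{equation}

Suppose $\theta<1/n$. Then $g=0$, $q=1/d$, and $b/(18N)\le\theta<1/n$. By \eqref{eq:levels}, the right side of \eqref{eq:var} is at most
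\[
\frac{16d^2}{n^2\theta}\lesssim\frac{z^2b^2}{M^2}\cdot\frac N{n^2b}\lesssim\frac{z^2N^2}{M^2n^3}\le\frac{z^2}{n^3}.
\]
This proves \eqref{eq:pair} in that case.

\subsection{The first half reduces the variance}
Now suppose $\theta=1/n$, so that $Rp=n$. Give a first-half sample point $X_k$ the \emph{reference value} $\bar\psi(X_k)$ and the \emph{error} $|\psi_k(X_k)-\bar\psi(X_k)|$. Give the endpoints $0$ and $d$ reference values $1$ and $0$, and error $0$. On each cell, let $v(x)$ be the drop in reference value between its ends, and let $e(x)$ be the sum of the errors at its ends.

Monotonicity of $\bar\psi$ gives $|\bar\psi-g|\le v+e$. Also $|\beta-v|\le e$. Hence
\[
|\psi_k-g|\le\beta+2e+|\psi_k-\bar\psi|.
\]
By \eqref{eq:fit}, $1/q\le2d$ and $\int\beta^2/q\le2(\int\beta)^2$. Moreover $(\int\beta)^2\le2(\int v)^2+2d\int e^2$. Therefore
\begin{equation}
\int\frac{(\psi_k-g)^2}q\lesssim\Big(\int v\Big)^2+d\int e^2+d\int(\psi_k-\bar\psi)^2.\label{eq:three}
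\end{equation}

For the first term, write $\bar\psi(x)=\Pr(U\ge x)$, where $U$ is an auxiliary random variable on $\{0,\dots,d\}$. The drop across a cell is the probability that $U$ lies in it, counting $0$ in the first cell. So $\int v$ is the mean length of the cell containing $U$. From any fixed point, the distance to the next cut point on a given side exceeds $s$ with probability at most $\exp(-Rps/d)=\exp(-ns/d)$. Jensen's inequality now gives $\E(\int v)^2\le8d^2/n^2$.

For the second term, $\int e^2$ is at most twice the sum, over sample points, of the squared error times the total length of the two adjacent cells. Given that epoch $k$ samples $x$, the other $R-1$ epochs are still independent. That length therefore has mean at most $2d/((R-1)p)\le4d/n$. By \eqref{eq:ltwo},
\[
\E\int e^2\le2\sum_{k\le R}\frac pd\cdot\frac{4d}n\int(\psi_k-\bar\psi)^2\le24\delta.
\]
The average of the third term over $k>R$ is at most $3d\delta$, again by \eqref{eq:ltwo}. Substituting \eqref{eq:three} into \eqref{eq:var} and averaging over the first half proves \eqref{eq:pair}.

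\subsection{Summing over sources and levels}
Lemma~\ref{lem:split}(b) gives $\lambda_j^2d_j\sum_i\delta_{ij}\lesssim\Delta$. Also $\lambda_j^2Nz_j^2\le1$. By \eqref{eq:pair} and Jensen's inequality,
\[
\E\|\hat\Phi-\Phi[\bar f]\|_*\lesssim J\sqrt{n^{-3}+\Delta/n}\le Jn^{-3/2}(1+n^2\Delta).
\]
This proves (a).

For (b), let $\bar f$ be the cost vector of the survey's first epoch. Let $\delta'_{ij}=\sum_k\|\Phi_{ij}[f_k-f_{k-1}]\|_\infty$, summed over consecutive epochs of the survey. Each observed increment differs from that of $\bar f$ by at most $2\delta'_{ij}$. So $\|\hat\Phi_{ij}-\Phi_{ij}[\bar f]\|_\infty\le2d_j\delta'_{ij}$. By Lemma~\ref{lem:split}(b), level $j$ contributes at most $2\lambda_jd_j\sum_i\delta'_{ij}\lesssim\Delta/\lambda_j\le M^{3/2}\Delta$ to the error.

\section{Proof of Theorem \ref{thm:upper}}
\label{pf:upper}
Let $L_\ell$ be the full length of block $\ell$, and let $P_\ell$ bound the expected cost added by its probes. Let $V_\ell$ be the sum of $\|f_{k+1}-f_k\|$ over its epochs $k<T$, so that $\sum_\ell V_\ell\le V$.

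Consider a completed block $\ell$, with $\bar f$ as in Lemma~\ref{lem:survey} and $\varepsilon_\ell=\|\hat\Phi-\Phi[\bar f]\|_*$. Since $\bar f$ is admissible, $\|\Phi[\hat f-\bar f]\|_*\le2\varepsilon_\ell$. By Lemma~\ref{lem:split}(a), $\sigma_{\ell+1}$ is within $\alpha+c\varepsilon_\ell$ of optimal for $\bar f$. Every epoch $k$ of block $\ell+1$ has $\|f_k-\bar f\|\le V_\ell+V_{\ell+1}$. Thus the expected regret is at most
\begin{equation}
\alpha T+L_1+\sum_{\ell\text{ completed}}\Big(P_{\ell+1}+cL_{\ell+1}\big(\E\varepsilon_\ell+V_\ell+V_{\ell+1}\big)\Big).\label{eq:sum}
\end{equation}
The costs are fixed in advance and the survey frame is uniform. Hence the variation within the survey of block $\ell$ has mean at most $V_\ell/m_\ell$. Note also that $m_{\ell+1}\le2m_\ell$.

\emph{Sampled surveys.} Here $L_\ell=2Jm_\ell^5$ and $P_\ell=8Jm_\ell^2$. Lemma~\ref{lem:survey}(a) gives $\E\varepsilon_\ell\lesssim J(m_\ell^{-3}+V_\ell)$. Each summand of \eqref{eq:sum} is therefore at most $cJ^2(m_\ell^2+m^5(V_\ell+V_{\ell+1}))$. The blocks with $m_\ell<m$ have $\sum m_\ell^2\le2m^2$, and at most $T/m^5$ others are completed. So the regret is at most
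\[
\alpha T+cJ^2\big(m^2+T/m^3+m^5V\big).
\]
The stated value of $m$ gives the first bound.

\emph{Exhaustive surveys.} Here $L_\ell=19JMm_\ell$, and we may take $P_\ell=19JM$ because epoch costs lie in $[0,1]$. Lemma~\ref{lem:survey}(b) gives $\E\varepsilon_\ell\lesssim JM^{3/2}V_\ell/m_\ell$. At most $1+\log_2m+T/(19JMm)$ blocks are completed. So the regret is at most
\[
\alpha T+c\big(JM\log(2m)+T/m+JMmV+J^2M^{5/2}V\big).
\]
If $M^4V\le T$, then $M^{5/2}V\le\sqrt{MVT}$ and $T/(MV)\ge1$. The stated value of $m$ gives the second bound.

Finally, the convention $f^{(i)}(M)=f^{(i)}(M-1)$ was used only to probe level $J$, where $d_J=1$. Without it, set $\hat\Phi_{iJ}=0$. This adds at most $\lambda_J\sqrt N=1/M$ to each $\varepsilon_\ell$, and so $O(T/M)$ to the regret.

\section{Proof of Lemma \ref{lem:hard}}
\label{pf:hard}
Call $G_i(x)=x-F^{(i)}(x)$ the \emph{gain} of a gap. Then $NM\,C_{f^\omega}(\pi)$ equals $NM$ minus the total gain. For $i>Y$ we have $G_i(x)=\min\{x,Y\}$. For a hidden source, \eqref{eq:hard} gives $G_i(2Y)=7Y/8+\xi_i$, and $G_i(x)=Y+\xi_i$ for $x\ge3Y$. Since $G_i$ is nondecreasing and $|\xi_i|\le Y/16$,
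\begin{equation}
G_i(x)\le\min\{x,Y\}+\xi_i\mathbf 1\{x>2Y\}-\tfrac Y{16}\mathbf 1\{Y<x\le2Y\},\label{eq:gain}
\end{equation}
with equality for $x\ge3Y$.

Give slot $s$ the price $p(s)=\min\{s,Y,M-s\}$. We claim that a source using the slots $A\subseteq\{1,\dots,M-1\}$ has
\begin{equation}
\sum_{\text{gaps }x}\min\{x,Y\}\le Y+\sum_{s\in A}p(s),\label{eq:price}
\end{equation}
with equality if the elements of $A$ are at least $Y$ apart. To see this, insert the slots one at a time. If $s$ splits a gap into parts $x$ and $y$, the left side grows by at most $\min\{x,y,Y\}\le p(s)$. It grows by exactly $\min\{x,y,Y\}$ if $\max\{x,y\}\ge Y$. When the slots are at least $Y$ apart, a part shorter than $Y$ must touch $0$ or $M$, and the two parts cannot both be that short. The increase is then $p(s)$.

Let $\Gamma=NY+\sum_{s=1}^{M-1}p(s)$. By \eqref{eq:gain} and \eqref{eq:price}, the gain of $\pi$ is at most $\Gamma+\sum_{i\le Y}(K_i\xi_i-YQ_i/16)$.

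Now build a second schedule. A hidden source $i$ with $\xi_i>0$ gets the slots $3Yr+i$ for $r=1,\dots,\tau$. The other hidden sources get none. Each remaining slot $s$ goes to source $Y+1+(s\bmod Y)$. All slots are used, \eqref{eq:price} is tight for every source, and all gaps of hidden sources are at least $3Y$. The gain is therefore $\Gamma+\sum_{i\le Y}(\xi_i+\tau\xi_i^+)$. Subtracting proves the lemma.

\section{Proof of Theorem \ref{thm:lower}}
\label{pf:lower}
Let $n=\lfloor n_\gamma(N/7)\rfloor$ and $Y=n\lfloor N/(7n)\rfloor$, so that $N/14\le Y\le N/7$. Let $L=\min\{T,\lceil\sqrt{nT/V}\rceil\}$. The definition of $n_\gamma$ gives $L\ge n^\gamma$.

Divide time into $\lfloor T/L\rfloor$ blocks of $L$ epochs, and keep the last block's costs in any leftover epochs. Each block uses a single vector $f^\omega$. We will arrange that
\begin{equation}
\|f^\omega-f^0\|\le\frac n{2L}\label{eq:close}
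\end{equation}
always holds, and that each block has expected regret at least $cnN/M$.

This suffices. The variation is $0$ if $L=T$, and at most $(T/L)(n/L)\le V$ otherwise. The regret is at least
\[
c\,\frac NM\cdot\frac{nT}L\gtrsim\frac NM\big(n+\sqrt{nVT}\big)\gtrsim\frac NM\rho_\gamma(N).
\]

Within a block, let $\bar K_i$ be the sum of $K_i-1$ over its epochs. Since $M\ge7Y$, we have $\tau\ge M/(10Y)$. Hence $|\bar K_i|\le LM/(2Y)\le5\tau L$. Let $\bar Q_i\le n$ be the number of distinct cells in which source $i$ is observed. By Lemma~\ref{lem:hard}, the regret of the block is at least $Z/(NM)$, where
\[
Z=\sum_{i=1}^YZ_i,\qquad Z_i=\tau L\xi_i^+-\bar K_i\xi_i+\frac Y{16}\bar Q_i.
\]
So it is enough to obtain $\E Z\gtrsim Y^2n$. To check \eqref{eq:close}, note that a source has at most $M/Y$ gaps longer than $Y$. Thus
\begin{equation}
\|f^\omega-f^0\|\le\frac{\zeta\,B(\omega)}{NY},\qquad
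B(\omega)=\sum_{i=1}^Y\max_{r\le n}\Big|\sum_{r'\le r}\omega_{ir'}\Big|.\label{eq:dist}
\end{equation}

\subsection{Randomized algorithms}
Take $\eta=n^{5/2}/(100\tau L)\le1/2$, so that $\tau L\zeta=Y\sqrt n/800$. First let the $\omega_{ir}$ be independent fair signs.

Fix $i$. Condition on the scheduler's randomness, the earlier blocks and the signs of the other sources. The first observation in a cell reveals a fresh fair sign, and no other observation gives new information. Hence the sum $S_i$ of the revealed signs is the final value of a martingale, and $\E S_i^2=\E\bar Q_i$. The observations determine $\bar K_i$, and given them the unrevealed signs have mean zero. Therefore
\[
\E[\bar K_i\xi_i]=\zeta\,\E[\bar K_iS_i]\le5\tau L\zeta\sqrt{\E\bar Q_i}\le\frac Y{16}\E\bar Q_i+\frac{Yn}{6400}.
\]
By Khintchine's inequality, $\E\xi_i^+\ge\zeta\sqrt n/4$. So $\tau L\,\E\xi_i^+\ge Yn/3200$, and $\E Z\ge Y^2n/6400$.

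It remains to enforce \eqref{eq:close} surely. Doob's inequality gives $\E B\le2Y\sqrt n$. Changing one of the $Yn$ signs changes $B$ by at most $2$. By McDiarmid's inequality, the event $\mathcal G=\{B\le3Y\sqrt n\}$ fails with probability at most $e^{-Y/2}$. We always have $Z\le Y^2n^{3/2}\le Y^{5/2}n$. Hence, if $N_0$ is large enough,
\[
\E[Z\mathbf 1_{\mathcal G}]\ge Y^2n\Big(\frac1{6400}-\sqrt Ye^{-Y/2}\Big)\ge\frac{Y^2n}{12800}.
\]
The same lower bound holds for $\E[Z\mid\mathcal G]$. On $\mathcal G$, \eqref{eq:dist} gives $\|f^\omega-f^0\|\le3\zeta\sqrt n/N\le n/(2L)$.

Draw the signs of each block independently, conditioned on $\mathcal G$. Every resulting sequence respects the budget, and some sequence has at least the average regret. This proves (a).

\subsection{Deterministic algorithms}
Take $\eta=n^2/(2\tau L)\le1/2$, so that $\tau L\zeta=Y/16$. Given the earlier blocks, simulate the scheduler for one block on $f^0$. Set $\omega_{ir}=0$ in every cell that it observes. In the other cells of source $i$, set $\omega_{ir}=1$ if $\bar K_i\le\tau L/2$, and $\omega_{ir}=-1$ otherwise.

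The feedback on $f^\omega$ is the same as on $f^0$, so the schedules are the same too. For either choice of sign,
\[
Z_i\ge\frac{\tau L\zeta}2(n-\bar Q_i)+\frac Y{16}\bar Q_i\ge\frac{Yn}{32}.
\]
Since $B\le Yn$, \eqref{eq:dist} gives $\|f^\omega-f^0\|\le\zeta n/N\le n/(2L)$. The scheduler is deterministic, so the whole sequence can be fixed in advance. This proves (b).

\subsection{Costs that are not monotone}
Replace the value in cell $r$ of \eqref{eq:hard} by $(3+\eta\omega_{ir})/8$, and set $\zeta=\eta Y/(8n)$. For $\eta\le1/2$, the gain $G_i$ is still nondecreasing, with $G_i(2Y)=7Y/8+\xi_i$ and $|\xi_i|\le Y/16$. So Lemma~\ref{lem:hard} and \eqref{eq:dist} still hold. The choice $\tau L\zeta=Y\sqrt n/800$ now means $\eta=n^{3/2}/(100\tau L)$, which is allowed because $L\ge n^{3/2}$. The argument for (a) then proves (c).

\end{document}
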